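# A Short Proof of the Pontryagin Maximum Principle for Infinite-Horizon Problems with Integrable Dynamics and State Constraints

Claude

*Autonomous unpublished manuscript*

**Preface**

This note gives a new proof of Tauchnitz's maximum principle for strong local minima on an infinite horizon, with state constraints and boundary conditions at infinity. The hypotheses are his. The data are uniformly continuously differentiable in the state, the constraints are continuous up to $t=\infty$, and the dynamics satisfy integrability and tail conditions at the optimal process. The control set is arbitrary, and the integrable weight in the objective may be unbounded.

The proof tests the state constraints at finitely many times and penalizes them with a differentiable norm. It then suffices to vary the control on one short interval at a time. Beyond integration theory and linear differential equations, only three textbook results are used: Banach's contraction principle, Ekeland's variational principle, and weak compactness of measures.

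## 1 Strong local minima on an infinite horizon

Models of economic growth have no natural final date and therefore lead to control problems on $[0,\infty)$. For these problems the expected transversality conditions can fail (Halkin [6]), so assumptions on the behaviour at infinity are needed. Problems with both state constraints and conditions at infinity were studied by Brodskii [2], for weak extrema, and by Seierstad [10].

Our subject is the theorem of Tauchnitz [11, Theorem 4.1], restated in [12, Theorem 2.7]. Both of his proofs verify the hypotheses of the extremal principle of Ioffe & Tichomirov [8], which rests on a generalized Lyusternik theorem and convex separation. The verification uses multiple needle variations on specially constructed families of sets, Lusin's theorem, and the subdifferential of the maximum function.

Other proofs are available on a finite horizon. Dmitruk & Osmolovskii [4] use a change of time to obtain a family of auxiliary problems, each with a continuum of inequality constraints. Ioffe [7], who allows nonsmooth data, combines exact penalization, relaxation and subdifferential calculus. Closest to our argument is the proof by Ekeland's principle written out by Bourdin [1] for a free right endpoint. It renorms the space of continuous functions and uses spike variations spread over the whole interval.

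Each of these five proofs either mixes several control variations or spreads one variation over time. Two observations let us omit that step.

1. **A differentiable penalty suffices.** By equicontinuity, finitely many times detect the state constraints up to a small error. We collect the resulting $q$ violations in the $\ell^q$-norm of $\mathbb R^q$. This norm is differentiable away from zero, is at most twice the maximum norm, and has a gradient of $\ell^1$-norm at least one. Thus no estimate depends on the number of times tested.
2. **Small variations add up.** The gradient gives one linear inequality for all small variations. Both sides are additive when the time interval is cut into pieces, so the inequality also holds for large variations.

No multiple needle variations, relaxation, separation theorem, Lyusternik theorem, renorming or subdifferentials are needed. Nor do we invoke a finite-horizon maximum principle.

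Several ingredients are borrowed. The setting of continuous functions on $[0,\infty]$ comes from [11]. The metric on controls is a weighted form of Ekeland's [5], and the use of his principle for constrained control problems goes back to Clarke [3]. Multiplier rules on metric spaces were developed by McAsey & Mou [9]. Finite approximations of a compact index set occur in Vinter [13], and state constraints at finitely many times in Yang [14]. Approximating a maximum by a power norm is classical. The contribution here is the combination described in 1 and 2.

## 2 The problem

Let $\mathbb R_+=[0,\infty)$, and let $\overline{\mathbb R}_+=[0,\infty]$ be its compactification. We consider

$$J(x,u)=\int_0^\infty\omega(t)f(t,x(t),u(t))\,dt\to\inf, \tag{2.1}$$
$$\dot x(t)=\varphi(t,x(t),u(t)), \tag{2.2}$$
$$h_0(x(0))=0,\qquad \lim_{t\to\infty}h_1(t,x(t))=0, \tag{2.3}$$
$$u(t)\in U\subseteq\mathbb R^m,\qquad U\neq\emptyset, \tag{2.4}$$
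$$g_j(t,x(t))\le0\quad\text{for } t\in\mathbb R_+,\ j=1,\dots,l. \tag{2.5}$$

Here $x(t)\in\mathbb R^n$, the map $h_i$ has values in $\mathbb R^{s_i}$, and $\omega\in L_1(\mathbb R_+,\mathbb R_+)$. We write $|\cdot|$ for the Euclidean norm and the associated matrix norm.

A pair $(x,u)\in W^1_\infty(\mathbb R_+,\mathbb R^n)\times L_\infty(\mathbb R_+,U)$ is *admissible* if it satisfies (2.2)–(2.5) and the Lebesgue integral (2.1) is finite. An admissible pair $(x_*,u_*)$ is a *strong local minimum* if, for some $\varepsilon_*>0$, it minimizes $J$ among admissible pairs with $\|x-x_*\|_\infty\le\varepsilon_*$.

When $x_*$ has a limit $x_*(\infty)$, put
$$V_\gamma=\{(t,x)\in\overline{\mathbb R}_+\times\mathbb R^n:\ |x-x_*(t)|\le\gamma\}.$$
The smoothness assumption of [11] is the following.

**(B)** For every compact $U_1\subset\mathbb R^m$ there is $\gamma>0$ such that $f,\varphi,g_j,h_0,h_1$ and their derivatives in $x$ are uniformly continuous on $V_\gamma\times U_1$.

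As in [11], the set $V_\gamma$ includes $t=\infty$, so $g_j,h_1,g_{jx},h_{1x}$ are continuous there. For $f,\varphi,f_x,\varphi_x$ we use only ordinary uniform continuity over $t<\infty$.

Assumption (B) makes $f_x$ bounded along $(x_*,u_*)$. Indeed, choose $r\in(0,\gamma]$ so that moving $x$ by at most $r$ changes $f$ and $f_x$ by at most $1$. The mean value theorem gives $r|f_x(t,x_*(t),u_*(t))|\le1+r$. The same argument bounds $\varphi_x$.

## 3 The Pontryagin maximum principle

### 3.1 Necessary optimality conditions

The Pontryagin function is
$$H(t,x,u,p,\lambda_0)=\langle p,\varphi(t,x,u)\rangle-\lambda_0\omega(t)f(t,x,u).$$
Under integrals we often omit the time argument of $x$, $u$ and $p$.

**Theorem 3.1 (Pontryagin maximum principle).** *Let $(x_*,u_*)$ be a strong local minimum of (2.1)–(2.5) with*
$$\int_0^\infty|\varphi(t,x_*,u_*)|\,dt<\infty,\qquad\int_0^\infty|\varphi_x(t,x_*,u_*)|\,dt<\infty, \tag{3.1}$$
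*so that $x_*(\infty)$ exists, and let (B) hold. Suppose there is $\gamma>0$ such that for every $\delta>0$ some $T>0$ satisfies*
$$\int_T^\infty\big|\varphi(t,x,u_*)-\varphi(t,x',u_*)-\varphi_x(t,x_*,u_*)(x-x')\big|\,dt\le\delta\|x-x'\|_\infty \tag{3.2}$$
*for all $x,x'\in W^1_\infty(\mathbb R_+,\mathbb R^n)$ with $\|x-x_*\|_\infty<\gamma$ and $\|x'-x_*\|_\infty<\gamma$.*

*Then there are $\lambda_0\ge0$, vectors $l_i\in\mathbb R^{s_i}$, a left-continuous function $p:\mathbb R_+\to\mathbb R^n$ of bounded variation, and finite nonnegative regular Borel measures $\mu_j$ concentrated on*
$$T_j=\{t\in\overline{\mathbb R}_+:\ g_j(t,x_*(t))=0\},\qquad j=1,\dots,l,$$
*such that*
$$\lambda_0+|(l_0,l_1)|+\sum_{j=1}^l\mu_j(\overline{\mathbb R}_+)=1 \tag{3.3}$$
*and the following hold.*

*(a) For all $t\in\mathbb R_+$, the function $p$ satisfies the adjoint equation*
$$p(t)=-h_{1x}^T(\infty,x_*(\infty))\,l_1+\int_t^\infty H_x(s,x_*,u_*,p,\lambda_0)\,ds-\sum_{j=1}^l\int_{[t,\infty]}g_{jx}(s,x_*)\,d\mu_j(s), \tag{3.4}$$
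*and it satisfies the transversality condition*
$$p(0)=h_0'^{\,T}(x_*(0))\,l_0. \tag{3.5}$$

*(b) For almost all $t\in\mathbb R_+$,*
$$H(t,x_*(t),u_*(t),p(t),\lambda_0)=\max_{v\in U}H(t,x_*(t),v,p(t),\lambda_0). \tag{3.6}$$

The vectors $l_0,l_1$ count among the multipliers that do not all vanish. This is implicit in [11, Theorem 4.1] and explicit in [12]. Example 3.3 shows that it is necessary.

### 3.2 Proof of the necessary optimality conditions

The proof uses Lemma B.1 and Theorem C.1, both proved in the appendix. We call a map between metric spaces *flat* at a point if its Lipschitz constant on the ball of radius $r$ about that point tends to $0$ with $r$.

**Step 1. The cost as a constraint.** Append the running cost to the state:
$$z=(x,x_{n+1}),\qquad F(t,z,u)=\big(\varphi(t,x,u),\ \omega(t)f(t,x,u)\big),$$
$$z_*(t)=\Big(x_*(t),\ \int_0^t\omega(s)f(s,x_*,u_*)\,ds\Big).$$
We regard $g_j$ and $h_i$ as functions of $z$, identify $\xi\in\mathbb R^n$ with $(\xi,0)$, and set $g_0(t,z)=x_{n+1}-J(x_*,u_*)$.

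Let $Q$ consist of the pairs $(j,t)\in\{1,\dots,l\}\times\overline{\mathbb R}_+$ together with one isolated point, the pair $j=0$, $t=\infty$. This space is compact and metrizable. For $z$ near $z_*$ in $X=C(\overline{\mathbb R}_+,\mathbb R^{n+1})$ define
$$h(z)=\big(h_0(z(0)),\,h_1(\infty,z(\infty))\big),\qquad G(z)(j,t)=g_j(t,z(t)).$$
The map $\Gamma=(h,G)$ takes values in $\mathbb R^{s_0+s_1}\times C(Q)$, normed by the maximum of the two norms. Let $\Gamma'$ be the bounded linear map obtained by differentiating pointwise at $z_*$. By (B) and the mean value inequality, $z\mapsto\Gamma(z)-\Gamma'z$ is flat at $z_*$.

**Step 2. Comparison processes.** The matrix $A(t)=F_z(t,z_*(t),u_*(t))$ is integrable, by (3.1) and the boundedness of $f_x$. Hence the solution of $\dot Y=AY$, $Y(0)=I$, and its inverse are bounded and continuous on $\overline{\mathbb R}_+$. The solution of $\dot y=Ay+b$, $y(0)=\xi$, is
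$$S(\xi,b)(t)=Y(t)\Big(\xi+\int_0^tY^{-1}(s)b(s)\,ds\Big),$$
and $S:\mathbb R^n\times L_1(\mathbb R_+,\mathbb R^{n+1})\to X$ is bounded and linear.

For integers $k>\|u_*\|_\infty$, let $W_k$ be the set of pairs $w=(\xi,u)$ in which $\xi\in\mathbb R^n$ and $u:\mathbb R_+\to U$ is measurable, with $\|u\|_\infty\le k$ and $u=u_*$ on $(k,\infty)$. Controls that agree almost everywhere are identified. Put
$$\rho(E)=\int_E(1+\omega)\,dt,\qquad d(w,w')=|\xi-\xi'|+\rho\{u\ne u'\}.$$
The space $(W_k,d)$ is complete. Indeed, a Cauchy sequence has a subsequence with $\sum_i\rho\{u_i\ne u_{i+1}\}<\infty$. Along it, $u_i(t)$ is eventually constant for almost every $t$, and the eventual value defines the limit control.

Set $w_*=(0,u_*)$ and
$$b_u(t)=F(t,z_*(t),u(t))-F(t,z_*(t),u_*(t)),\qquad L(w)=S(\xi,b_u).$$
For $w$ near $w_*$ in $W_k$, Lemma B.1 provides a trajectory $z_w$ with control $u$ and initial value $z_*(0)+\xi$. It is Lipschitz in $w$, its state components $x_w$ are equicontinuous, and $z_w-L(w)$ is flat at $w_*$. Consequently
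$$\Gamma(z_w)-\Gamma'L(w)=\big[\Gamma(z_w)-\Gamma'z_w\big]+\Gamma'\big[z_w-L(w)\big] \tag{3.7}$$
is flat at $w_*$.

**Step 3. Approximate multipliers.** Choose a closed ball about $w_*$ in $W_k$, of radius $r_k\in(0,1/k]$, on which $\Gamma(z_w)$ is Lipschitz, the map (3.7) is $1/k$-Lipschitz, and
$$\|L(w)\|_\infty\le1/k,\qquad\|x_w-x_*\|_\infty\le\varepsilon_*.$$
The functions $G(z_w)$ are equicontinuous on $Q$, by (B) and the equicontinuity of the $x_w$. We have $h(z_*)=0$ and $G(z_*)\le0$. No point of the ball satisfies both $h(z_w)=0$ and $\max_QG(z_w)<0$, since $(x_w,u)$ would then be admissible with smaller cost.

Apply Theorem C.1 to this ball with $\eta=r_k/2$. It gives an interior point $w_k=(\xi_k,u_k)$ and a functional $\Lambda_k(e,c)=\langle a^k,e\rangle+\int_Qc\,d\mu^k$ with
$$\mu^k\ge0,\qquad|a^k|+\mu^k(Q)=1,\qquad\int_QG(z_*)\,d\mu^k\ge-\frac1k. \tag{3.8}$$
Since $\|\Lambda_k\|\le1$ and (3.7) is $1/k$-Lipschitz, inequality (C.2) yields
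$$\Lambda_k\Gamma'\big(L(w)-L(w_k)\big)\ge-\frac2k\,d(w,w_k) \tag{3.9}$$
for all $w\in W_k$ sufficiently close to $w_k$.

**Step 4. Small variations add up.** Let $w=(\xi,u)\in W_k$ be arbitrary. Divide $[0,k]$ into $N$ equal intervals $I_1,\dots,I_N$. Let $w^i$ have first component $\xi_k+(\xi-\xi_k)/N$, and control equal to $u$ on $I_i$ and to $u_k$ elsewhere. The definitions of $L$ and $d$ give
$$\sum_{i=1}^N\big(L(w^i)-L(w_k)\big)=L(w)-L(w_k),\qquad\sum_{i=1}^Nd(w^i,w_k)=d(w,w_k).$$
Moreover, $d(w^i,w_k)\le|\xi-\xi_k|/N+\rho(I_i)$, which tends to $0$ uniformly in $i$ as $N\to\infty$. For large $N$, therefore, (3.9) applies to every $w^i$. Summing over $i$ shows that **(3.9) holds on all of $W_k$**.

**Step 5. The limit.** Along a subsequence, $a^k\to(l_0,l_1)$ and $\mu^k\to\mu$ weakly (Theorem A.3). Let $\Lambda$ be the corresponding functional. Write $\lambda_0$ for the mass of $\mu$ at the isolated point of $Q$, and $\mu_j$ for its restriction to $\{j\}\times\overline{\mathbb R}_+$.

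Passing to the limit in (3.8) gives (3.3) and $\int_QG(z_*)\,d\mu\ge0$. As $G(z_*)\le0$, each $\mu_j$ is concentrated on $T_j$.

The sets $W_k$ increase with $k$, we have $L(w_k)\to0$, and $d(w,w_k)\le d(w,w_*)+1$. Hence (3.9) gives
$$\Lambda\Gamma'L(w)\ge0\qquad\text{for all }w\in\bigcup_kW_k. \tag{3.10}$$

**Step 6. The adjoint function.** Put $\mu_0=\lambda_0\delta_\infty$, where $\delta_\infty$ is the unit mass at $\infty$. Define an $\mathbb R^{n+1}$-valued measure on $\overline{\mathbb R}_+$ and a bounded function on $\mathbb R_+$ by
$$\nu=h_{1z}^T(\infty,z_*(\infty))\,l_1\,\delta_\infty+\sum_{j=0}^lg_{jz}(\cdot,z_*)\,\mu_j,\qquad P(t)=-Y^{-T}(t)\int_{[t,\infty]}Y^T(s)\,d\nu(s).$$
Since $\frac d{dt}Y^{-T}=-A^TY^{-T}$, Fubini's theorem gives
$$\int_t^\infty A^TP\,ds=\int_{[t,\infty]}\big(Y^{-T}(s)-Y^{-T}(t)\big)Y^T(s)\,d\nu(s)=\nu([t,\infty])+P(t).$$
The last row of $A^T$ vanishes, and the last component of $\nu$ is $\lambda_0\delta_\infty$. Thus $P=(p,-\lambda_0)$, and the first $n$ components of this identity are (3.4). That equation shows that $p$ is left-continuous and of bounded variation.

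For $y\in X$ we have $\Lambda\Gamma'y=\langle h_0'^{\,T}(x_*(0))l_0,y(0)\rangle+\int\langle y,d\nu\rangle$. Fubini's theorem also gives
$$\int_{\overline{\mathbb R}_+}\langle S(\xi,b),d\nu\rangle=-\langle P(0),\xi\rangle-\int_0^\infty\langle P,b\rangle\,dt.$$
Because $\langle P,F\rangle=H$, inequality (3.10) now reads
$$\big\langle h_0'^{\,T}(x_*(0))l_0-p(0),\xi\big\rangle\ge\int_0^\infty\big[H(t,x_*,u,p,\lambda_0)-H(t,x_*,u_*,p,\lambda_0)\big]\,dt.$$
Taking $u=u_*$ and arbitrary $\xi$ proves (3.5).

Finally, fix $v\in U$ and $k>\max(|v|,\|u_*\|_\infty)$. Let $E$ be the set of $t\le k$ at which $v$ gives a strictly larger value of $H$ than $u_*(t)$. Take $\xi=0$, with $u=v$ on $E$ and $u=u_*$ elsewhere. The inequality shows that $E$ is a null set. Let $k\to\infty$ and let $v$ run through a countable dense subset of $U$. Continuity of $H$ in the control gives (3.6). ∎

### 3.3 Transversality at infinity and problems without state constraints

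Letting $t\to\infty$ in (3.4) gives
$$\lim_{t\to\infty}p(t)=-h_{1x}^T(\infty,x_*(\infty))\,l_1-\sum_{j=1}^lg_{jx}(\infty,x_*(\infty))\,\mu_j(\{\infty\}).$$
The proof allows $l=0$, which gives the following case.

**Corollary 3.2.** *Under the assumptions of Theorem 3.1, and without the constraints (2.5), the function $p$ is absolutely continuous with integrable derivative. Besides (3.3), (3.5) and (3.6), we have*
$$\dot p=-\varphi_x^T(t,x_*,u_*)\,p+\lambda_0\omega f_x(t,x_*,u_*)\quad\text{a.e.},\qquad\lim_{t\to\infty}p(t)=-h_{1x}^T(\infty,x_*(\infty))\,l_1.$$
*If $\omega$ is essentially bounded, then $p\in W^1_\infty(\mathbb R_+,\mathbb R^n)$.*

The last assertion follows from the boundedness of $p$, $f_x$ and $\varphi_x$. In [11, Theorem 3.1] it is stated without a bound on $\omega$, and it is omitted from [12, Theorem 2.9]. The bound cannot be dropped.

**Example 3.3.** Let $n=1$, $\varphi=0$, $f=x$ and $\int_0^\infty\omega\,dt=1$, with no state constraint and no condition at infinity. For either choice of $h_0$ below, $x_*=0$ is the only admissible trajectory, and $p(t)=-\lambda_0\int_t^\infty\omega\,ds$.

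- If $h_0(x)=x$, then $l_0=-\lambda_0$, so $\lambda_0>0$. Hence $\dot p=\lambda_0\omega$ is essentially bounded only if $\omega$ is.
- If $h_0(x)=x^2$, then (3.5) forces $\lambda_0=0$ and $p=0$. The only nonzero multiplier is $l_0$. □

## Appendix A Tools from functional analysis

**Theorem A.1 (Banach).** *A contraction of a nonempty complete metric space into itself has exactly one fixed point.*

**Theorem A.2 (Ekeland [5]).** *Let $(W,d)$ be a complete metric space, $\Phi:W\to[0,\infty)$ continuous, $w_*\in W$ and $\varepsilon>0$. There is $\bar w\in W$ with*
$$\varepsilon\,d(\bar w,w_*)\le\Phi(w_*),\qquad\Phi(w)\ge\Phi(\bar w)-\varepsilon\,d(w,\bar w)\quad\text{for all }w\in W.$$

**Theorem A.3 (weak compactness).** *Let $\mu^k$ be nonnegative Borel measures of mass at most $1$ on a compact metric space $Q$. There are a subsequence and a finite nonnegative regular Borel measure $\mu$ such that $\int c\,d\mu^k\to\int c\,d\mu$ along the subsequence for every $c\in C(Q)$.*

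## Appendix B Differential equations

We keep the assumptions of Theorem 3.1 and the definitions in Steps 1 and 2.

**Lemma B.1.** *Fix $k$. On some closed ball about $w_*$ in $W_k$ there is a Lipschitz map $w=(\xi,u)\mapsto z_w\in X$ with $z_{w_*}=z_*$ and the following properties, where $x_w$ denotes the first $n$ components of $z_w$.*

1. *$\dot z_w=F(\cdot,z_w,u)\in L_1$ and $z_w(0)=z_*(0)+\xi$.*
2. *The map $w\mapsto z_w-L(w)$ is flat at $w_*$.*
3. *The functions $x_w$ belong to $W^1_\infty$ and are equicontinuous on $\overline{\mathbb R}_+$.*

**Proof.** Choose $\gamma$ small enough for (3.2), and for (B) with $U_1=\{|v|\le k\}$. By compactness there is $M$ with
$$|F|,\ |F_z|\le M(1+\omega(t))\qquad\text{for }t\le k,\ |z-z_*(t)|\le\gamma,\ |v|\le k. \tag{B.1}$$
Thus $\|b_u-b_{u'}\|_1\le2M\rho\{u\ne u'\}$, and $L$ is Lipschitz on $W_k$, say with constant $K$.

Inequality (3.2) extends to all $x,x'\in C(\overline{\mathbb R}_+,\mathbb R^n)$ in the open $\gamma$-ball about $x_*$. To see this, approximate them uniformly by piecewise linear, eventually constant functions and apply Fatou's lemma.

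*The remainder is flat.* For small $y\in X$ put
$$R(y,u)=F(\cdot,z_*+y,u)-F(\cdot,z_*,u)-Ay,$$
so that $R(0,u)=0$. Let $r<\gamma$, and consider pairs $(y,u)$ and $(y',u')$, with controls from $W_k$, in the region
$$\|y\|_\infty\le r,\qquad\rho\{u\ne u_*\}\le r. \tag{B.2}$$
Given $\delta>0$, take $T$ from (3.2). Let $\kappa$ be a common modulus of continuity of $\varphi_x$ and $f_x$ in $x$. Apply (3.2) to $\varphi$ on $[T,\infty)$, and the mean value inequality to $\varphi$ on $[0,T]$ and to $f$ on $\mathbb R_+$. This gives
$$\|R(y,u_*)-R(y',u_*)\|_1\le\big[\delta+(T+\|\omega\|_1)\kappa(r)\big]\,\|y-y'\|_\infty.$$
Using (B.1) on the sets $\{u\ne u_*\}$ and $\{u\ne u'\}$, respectively, we get
$$\|R(y,u)-R(y',u)\|_1\le\|R(y,u_*)-R(y',u_*)\|_1+2Mr\,\|y-y'\|_\infty,$$
$$\|R(y',u)-R(y',u')\|_1\le2Mr\,\rho\{u\ne u'\}.$$
Choosing first $\delta$ and then $r$ small shows that $R$ maps into $L_1$ and is flat at $(0,u_*)$ for the metric $\|y-y'\|_\infty+\rho\{u\ne u'\}$.

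*Properties 1 and 2.* The function $z_*+y$ has property 1 whenever
$$y=L(w)+S(0,R(y,u)). \tag{B.3}$$
Fix $r$ so small that the last term is $\frac12$-Lipschitz on (B.2). Restrict $w$ to a closed ball on which $d(w,w_*)\le r$ and $\|L(w)\|_\infty\le r/2$. The right side of (B.3) is then a contraction of $\{\|y\|_\infty\le r\}$ into itself. Its fixed points $y_w$ satisfy $y_{w_*}=0$ and
$$\|y_w-y_{w'}\|_\infty\le\big(K+\tfrac12\big)d(w,w')+\tfrac12\|y_w-y_{w'}\|_\infty.$$
Hence $z_w=z_*+y_w$ is Lipschitz in $w$. The map $z_w-L(w)=z_*+S(0,R(y_w,u))$ is flat at $w_*$ because $R$ is flat and $w\mapsto(y_w,u)$ is Lipschitz.

*Property 3.* On $[0,k]$ the derivatives $\dot x_w$ are uniformly bounded by compactness. On $(k,\infty)$ we have $u=u_*$, so uniform continuity of $\varphi$ gives $|\dot x_w-\dot x_*|\le1$, provided $r$ was chosen small enough. Thus the $x_w$ are bounded and have a common Lipschitz constant.

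Given $\delta>0$, inequality (3.2) shows that for all sufficiently large $T\ge k$,
$$\int_T^\infty|\dot x_w|\,dt\le\int_T^\infty\big(|\dot x_*|+r|A|\big)\,dt+\delta r.$$
The right side does not depend on $w$ and can be made arbitrarily small. This proves equicontinuity at $\infty$. ∎

## Appendix C An extremal principle

**Theorem C.1.** *Let $(W,d)$ be a complete metric space and $Q$ a nonempty compact metric space. Let $h:W\to\mathbb R^s$ and $G:W\to C(Q)$ be Lipschitz, with $G(W)$ equicontinuous. Suppose that $h(w_*)=0$ and $G(w_*)\le0$, and that no $w\in W$ satisfies both $h(w)=0$ and $\max_QG(w)<0$.*

*Then for every $\eta>0$ there are $\bar w\in W$, $a\in\mathbb R^s$ and a finitely supported measure $\mu\ge0$ on $Q$ such that*
$$d(\bar w,w_*)\le\eta,\qquad|a|+\mu(Q)=1,\qquad\int_QG(w_*)\,d\mu\ge-\eta, \tag{C.1}$$
*and, for all $w$ sufficiently close to $\bar w$,*
$$\langle a,h(w)-h(\bar w)\rangle+\int_Q\big(G(w)-G(\bar w)\big)\,d\mu\ge-\eta\,d(w,\bar w). \tag{C.2}$$

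**Proof.** Let $C$ be a Lipschitz constant of $G$, and choose $\varepsilon>0$ with $2\varepsilon\le\eta$ and $\varepsilon^2+2C\varepsilon\le\eta$. By equicontinuity and compactness, there is a finite nonempty set $D\subseteq Q$ with
$$\max_QG(w)<\max_DG(w)+\varepsilon^2\qquad\text{for all }w\in W.$$
Put $q=\#D+1$ and
$$c_\tau(w)=\max\{G(w)(\tau)+\varepsilon^2,\,0\},\qquad\Phi(w)=\Big(|h(w)|^q+\sum_{\tau\in D}c_\tau(w)^q\Big)^{1/q}.$$
If $\Phi(w)=0$, then $h(w)=0$ and $\max_QG(w)<0$. Hence $\Phi>0$ everywhere. Also $\Phi(w_*)\le q^{1/q}\varepsilon^2\le2\varepsilon^2$. Theorem A.2 gives $\bar w$ with
$$d(\bar w,w_*)\le2\varepsilon,\qquad\Phi(w)-\Phi(\bar w)\ge-\varepsilon\,d(w,\bar w)\quad\text{for all }w\in W.$$

Since $q\ge2$ and $\Phi>0$, the penalty $\Phi$ is a continuously differentiable function of the finitely many quantities $h(w)$ and $G(w)(\tau)$, $\tau\in D$. These are Lipschitz in $w$. Therefore $\Phi(w)-\Phi(\bar w)$ equals the left side of (C.2) up to an error $o(d(w,\bar w))$, where
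$$a=\frac{|h(\bar w)|^{q-2}\,h(\bar w)}{\Phi(\bar w)^{q-1}},\qquad\mu=\sum_{\tau\in D}\Big(\frac{c_\tau(\bar w)}{\Phi(\bar w)}\Big)^{q-1}\delta_\tau.$$
As $\varepsilon<\eta$, inequality (C.2) holds near $\bar w$.

The numbers $|h(\bar w)|/\Phi(\bar w)$ and $c_\tau(\bar w)/\Phi(\bar w)$ lie in $[0,1]$, and their $q$-th powers sum to $1$. Their $(q-1)$-th powers sum to $|a|+\mu(Q)$, which is therefore at least $1$. Dividing $a$ and $\mu$ by this sum normalizes them and preserves (C.2).

Finally, if $\mu(\{\tau\})>0$, then $G(\bar w)(\tau)>-\varepsilon^2$, and so
$$G(w_*)(\tau)\ge-\varepsilon^2-2C\varepsilon\ge-\eta.$$
Since $\mu(Q)\le1$, this completes the proof of (C.1). ∎
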